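# The Classes That Escape the Lower Bound for Empirical Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A target with two best approximations is the standard reason why empirical minimization cannot have a uniform error rate better than $1/\sqrt k$. We ask which classes escape this bound in the function learning setup. For the $p$-loss, $1<p<\infty$, and under a nondegeneracy assumption satisfied by analytic classes, we give the complete list: the convex classes, and the finite-dimensional convex bodies from which disjoint "moats" of constant width have been removed. In finite dimensions the uniform rate is therefore either $O(1/k)$ or of order $1/\sqrt k$. Without the assumption, every exponent in between occurs. The main step is a Bernstein condition, with exponent one for every $p$, that persists across a hypersurface of targets with two best approximations.**

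***Index Terms*—Bernstein condition, Chebyshev sets, empirical minimization, function learning, nonconvex classes.**

## I. Introduction

The purpose of this note is to identify the classes for which empirical minimization has a uniform error rate faster than $1/\sqrt k$ in *function learning*.

The setting is as follows. Fix a probability space $(\Omega,\mu)$ and $1<p<\infty$. Let $\|\cdot\|$ be the norm of $E=L_p(\mu)$ and put $\ell(x,y)=|x-y|^p$. Let $F$ be a compact subset of $E$ that is bounded in $L_\infty$, and let $K$ be its closed convex hull. The targets come from a linear space $V$ with $K\subset V\subset L_\infty(\mu)$, endowed with the norm of $E$. Thus $V$ may be as small as the span of $K$ or as large as $L_\infty(\mu)$.

Given independent points $X_1,\ldots,X_k$ with law $\mu$, the empirical minimizer $\hat f\in F$ minimizes $\sum_i\ell(f(X_i),T(X_i))$, with ties broken arbitrarily. Write $\rho(T)=d(T,F)$, let $\Pi(T)$ be the set of best approximations of $T$ in $F$, and set

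$$\mathcal E_k(T)=\mathbb E\|T-\hat f\|^p-\rho(T)^p .$$

The uniform error rate over $V_b=\{T\in V:\|T\|_\infty\le b\}$ is $\mathcal E_k(V_b)=\sup_{T\in V_b}\mathcal E_k(T)$.

Let $N(F,E)$ be the set of $T\in V$ with more than one best approximation. Let $N(F,\ell)$ consist of those $T$ that have two best approximations with *different losses*, that is, $|T-f|\ne|T-g|$ on a set of positive measure. Following the agnostic lower bound of Lee, Bartlett and Williamson [6], Mendelson proved the next result.

**Theorem 1.1 [8]:** If $F$ is a $\mu$-Donsker class, $T\in N(F,\ell)$ and $f^*\in\Pi(T)$, then there is $c>0$ such that, for all large $k$, the segment $[T,f^*]$ contains a target $T_k$ with $\mathcal E_k(T_k)\ge c/\sqrt k$.

This is [8, Th. 3.10] for $E=L_p$. Its compatibility hypothesis holds for every $p$ because the $L_p$ and $L_2$ metrics are uniformly equivalent on $F$. The constant was sharpened in [4]. In the other direction, a target at a positive distance from $N(F,E)$ satisfies a Bernstein condition with exponent $\min\{p/2,2/p\}$ [9], [10].

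By the theorem of Bunt and Motzkin and its extensions [11], [15], every nonconvex compact set admits a point with two best approximations. One might therefore expect convexity to be necessary for a fast uniform rate. However, $N(F,E)$ and $N(F,\ell)$ are different sets. Although [8, Th. 1.2] is stated for the former, its proof uses the latter, and it has to: if $F$ consists of the constants $\pm1$ and the targets are constant, empirical minimization never errs.

Is this a one-dimensional accident? And how fast is the algorithm when the two sets differ? We answer both questions under the following assumption.

**Assumption A:** If $f\ne g$ belong to $F$, $v\in V$, and $(f-g)v=0$ almost surely, then $v=0$.

The assumption holds, for every $V$, whenever distinct members of $F$ differ almost everywhere. Examples are classes of real-analytic functions on a connected open subset of $\mathbb R^m$, when $\mu$ has a density.

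**Definition 1.2:** Suppose that $V$ is finite dimensional. Let $\Sigma\subset V$ be a compact, connected $C^1$ hypersurface without boundary (a point, if $\dim V=1$), and let $w>0$. Assume that for every $z\in\Sigma$ there is a unit vector $e_z$ with

$$d(z+we_z,\Sigma)=d(z-we_z,\Sigma)=w .$$

The open set $\{x\in V:d(x,\Sigma)<w\}$ is then called a *moat*. The class $F$ is *moated* if $K\setminus F$ is the union of a possibly empty family of pairwise disjoint moats. When $V$ is infinite dimensional, moated means convex.

In other words, a moat is the region swept out by a ball whose center runs over a closed hypersurface, where balls of the same radius can touch that hypersurface everywhere from both sides. For $p=2$, every closed connected $C^2$ hypersurface carries a thin moat.

For $f^*\in\Pi(T)$ put $\mathcal L_f=|T-f|^p-|T-f^*|^p$, and let $P$ denote integration with respect to $\mu$. Our main result is the following.

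**Theorem 1.3:** Let $F$ be a $\mu$-Donsker class satisfying Assumption A. The following are equivalent.

1) For every $b$, $\liminf_k\sqrt k\,\mathcal E_k(V_b)=0$.
2) $N(F,\ell)=\emptyset$.
3) $F$ is moated.
4) Whenever $F\cup\{T\}\subset V_b$ and $f^*\in\Pi(T)$, every $f\in F$ satisfies $P\mathcal L_f^2\le c(p)b^pP\mathcal L_f$.

If these conditions hold, $\dim V=n<\infty$ and $F\subset V_b$, then

$$\mathcal E_k(V_b)\le c(p)\,b^p\,n^{\max\{1,p-1\}}/k .$$

If in addition $p\ge2$, $n\ge2$ and $F$ is not a singleton, then some fixed $T\in V$ has $\liminf_k k\,\mathcal E_k(T)>0$.

For example, let $2\le n<\infty$. The unit sphere of $V$ has uniform rate $1/\sqrt k$. Adding the single function $0$ creates a whole hypersurface of targets with two best approximations, and yet improves the rate to $O(1/k)$. More generally, $\{f\in V:\|f\|\in A\}$ is moated for every compact $A\subset[0,\infty)$ that contains $0$. On the other hand, a moat disconnects $F$, so a connected class escapes the lower bound only if it is convex.

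The upper bounds come from a local result that needs neither Assumption A nor the Donsker property. Let $N_*(F)$ be the set of $T\in V$ having two distinct best approximations of which $T$ is not the midpoint. Since $|T-f|=|T-g|$ is equivalent to $(f-g)(2T-f-g)=0$,

$$N(F,\ell)\subset N_*(F)\subset N(F,E),$$

and the first two sets coincide under Assumption A.

**Theorem 1.4:** Let $F\cup\{T\}\subset V_b$ and suppose that $\delta=d(T,N_*(F))\in(0,\infty]$. Set $\Lambda=1+\rho(T)/\delta$. Then, for every $f\in F$,

$$P\mathcal L_f^2\le c(p)\,b^p\Lambda\,P\mathcal L_f .$$

If $\dim V=n<\infty$, then $\mathcal E_k(T)\le c(p)\,b^p\Lambda\,n^{\max\{1,p-1\}}/k$.

This improves on [9] in two ways. The exponent is one for every $p$, and the target may lie in $N(F,E)$ or arbitrarily near it.

The nonconvex exceptions are tied to one geometry.

**Corollary 1.5:** In the setting of Theorem 1.3, let $\dim V\ge2$ and let $F$ be nonconvex. If 1) holds for both $(p,\mu)$ and $(p',\mu')$, where $\mu'$ is equivalent to $\mu$, then the two norms are proportional on $V$. Moreover, for each $p$, 1) fails for some measure equivalent to $\mu$.

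For a single distribution, uniqueness of the optimal loss is known to give a Bernstein-type condition with an unspecified modulus [3, Sec. 5.4]; see also [7]. Theorem 1.3 shows that uniqueness for all targets forces the modulus of a convex class. This gap, and the classification with it, depends on Assumption A.

**Theorem 1.6:** Let $\mu$ be uniform on two points, $V=\mathbb R^2$ and $p=2$. For every $1/2<\alpha<1$ there is a compact class $F$ with $N(F,\ell)=\emptyset$ such that $\mathcal E_k(V_b)$ is of exact order $k^{-\alpha}$ for every $b\ge2$.

The closest geometric result we know is due to Crasta and Fragalà [2], who describe the planar domains whose cut locus coincides with the set where the distance to the boundary is maximal. Slow convergence caused by curvature, the mechanism behind Theorem 1.6, is studied for projected means in [13].

We end with some notation. Constants $c,c_1,\ldots$ are positive and may change from line to line. Until the end of Section III-B they depend only on $p$. We write $P_kg=k^{-1}\sum_ig(X_i)$, and $B(x,r)$ is a closed ball of $V$. The usual measurability conventions are in force, and empirical minimizers are assumed to exist. In finite dimensions this is automatic once representatives of a basis of $V$ are fixed.

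## II. Preliminaries

The space $L_p$ is strictly convex and uniformly smooth. Its norm is continuously differentiable away from $0$, and we denote the derivative at a unit vector $e$ by $e^*$. Uniformly over $v$ bounded away from $0$,

$$\tfrac12\left(\|v+h\|+\|v-h\|\right)\le\|v\|+o(\|h\|).\tag{2.1}$$

We use two standard properties of $\Pi$. If $f\in\Pi(y)$ and $x\in[f,y)$, then $\Pi(x)=\{f\}$. Also, since $F$ is compact, $\Pi$ is upper semicontinuous: every neighborhood of $\Pi(x)$ contains $\Pi(z)$ for all $z$ near $x$.

For real $a,u$ define

$$\Delta(a,u)=|a-u|^p-|a|^p,\qquad\Gamma(a,u)=u^2(|a|+|u|)^{p-2},\qquad\psi(a)=|a|^{p-1}\operatorname{sgn}a,$$

with $\Gamma(a,0)=0$. The function $\Gamma$ increases with $|u|$. It changes by at most a constant factor when $a$ is multiplied by a number whose modulus lies in $[1/2,2]$. By the mean value theorem,

$$\Delta(a,u)^2\le p^2(|a|+|u|)^p\,\Gamma(a,u).\tag{2.2}$$

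Moving the target toward a best approximation is the device of [8]–[10]. We need a pointwise form of it.

**Lemma 2.1:** Let $y,f,g\in E$, $0\le\lambda<1$, and $x=(1-\lambda)y+\lambda g$. Then, pointwise,

$$|x-f|^p-|x-g|^p\ge(1-\lambda)^{p-1}\left(|y-f|^p-|y-g|^p\right)+c\lambda\,\Gamma(x-g,f-g).$$

*Proof:* Put $s=1-\lambda$, $a=y-g$ and $u=f-g$. We have to show that $Q(u)=\Delta(sa,u)-s^{p-1}\Delta(a,u)$ is at least $c\lambda\Gamma(sa,u)$. We may assume that $\lambda>0$ and, by symmetry, that $u>0$. Recall that $\psi(v)-\psi(v')\ge c(v-v')(|v|+|v'|)^{p-2}$ for $v>v'$. Since $Q(0)=0$,

$$Q(u)=p\int_0^u\left[\psi(sa-st)-\psi(sa-t)\right]dt\ge c\lambda\int_0^ut\,\big(|sa-st|+|sa-t|\big)^{p-2}dt .$$

If $p\le2$, use $|sa-st|+|sa-t|\le2(|sa|+u)$. If $p>2$, note that the set of $t\in[u/2,u]$ with $|sa-t|\ge u/8$ has measure at least $u/4$, and that on this set $|sa|+u\le17|sa-t|$. □

The next lemma follows from [1, Th. 3.3]. Apply that theorem with the functional $g\mapsto BPg$ and the sub-root function $r\mapsto A\sqrt{Br/k}$, and integrate the tail.

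**Lemma 2.2 [1]:** Let $G$ be a class of functions with $|g|\le B$ and $Pg^2\le BPg$. Let $(\varepsilon_i)$ be independent random signs, and suppose that for every $t>0$

$$\mathbb E\sup_{g\in G,\ Pg\le t}\Big|\frac1k\sum_{i=1}^k\varepsilon_ig(X_i)\Big|\le A\sqrt{t/k}.$$

Then every data-dependent $\hat g\in G$ with $P_k\hat g\le0$ satisfies $\mathbb EP\hat g\le c(A^2+B)/k$.

### A. Outline of the Argument

Call $y\in V$ a *mirror point* if $\Pi(y)=\{y-we,y+we\}$ for some $w>0$ and some unit vector $e$. A point outside $N_*(F)$ either has a unique best approximation or is a mirror point.

Follow the ray from $f^*\in\Pi(T)$ through $T$. If $f^*$ remains optimal well beyond $T$, Lemma 2.1 gives the Bernstein condition. Away from $N_*(F)$, it can cease to be optimal only at a mirror point $y$. The difficulty is that $y$ may be arbitrarily close to $T$.

We show that the mirror points near $y$ form a hypersurface on which $\rho$ is constant. This hypersurface separates the surrounding space. As a consequence, $F$ splits into two parts. Against the first, $f^*$ remains optimal for a definite distance beyond $y$. Against the second, its reflection $2y-f^*$ remains optimal for the same distance in the opposite direction. Lemma 2.1 applies to each part, and the two estimates fit together because the two best approximations of $y$ have the same loss.

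When $N_*(F)$ is empty, the hypersurfaces are closed and are the middle surfaces of the moats.

## III. Proofs

### A. Mirror Points

The first lemma is a local version of Vlasov's fixed point argument (see [15]).

**Lemma 3.1:** Let $x\in V\setminus F$, $d(x,N_*(F))>0$ and $\Pi(x)=\{f\}$. Then $f\in\Pi(x+t(x-f))$ for some $t>0$.

*Proof:* If $z$ is near $x$, all its best approximations are near $f$, so $z$ is not a mirror point. Hence $\Pi$ is single valued, and therefore continuous, near $x$.

For small $t>0$, the map $g\mapsto\Pi(x+t(x-g))$ is thus a continuous map of the compact convex set $K$ into itself. By Schauder's theorem it has a fixed point $g$. Since $x$ lies between $g$ and $x+t(x-g)$, we have $g\in\Pi(x)$, so $g=f$. □

**Lemma 3.2:** Let $\Pi(x)=\{x\pm we\}$ with $w>0$ and $\|e\|=1$, and suppose that $d(x,N_*(F))>0$. Then $V$ is finite dimensional. Near $x$, the mirror points form a $C^1$ hypersurface, transversal to $e$, on which $\rho\equiv w$.

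*Proof:* Choose $0<\epsilon<w/3$ so that the derivative of the norm is within $1/2$ of $e^*$ on $B(we,2\epsilon)$. Put

$$F_1=F\cap B(x-we,\epsilon),\qquad F_2=F\cap B(x+we,\epsilon),\qquad\rho_i=d(\cdot,F_i).$$

On $B(x,\epsilon)$, both $\rho_1-e^*$ and $\rho_2+e^*$ are infima of $1/2$-Lipschitz functions. Hence

$$\tfrac12\big(\rho_1(z)-\rho_2(z)\big)=e^*(z-x)+\theta(z),\tag{3.1}$$

where $\theta$ is $1/2$-Lipschitz and $\theta(x)=0$.

Let $H=V\cap\ker e^*$ and $W=\{x+h+te:h\in H,\ \|h\|<a,\ |t|<a\}$. Take $a<\epsilon/2$ so small that $W$ misses $N_*(F)$ and $\Pi(W)\subset F_1\cup F_2$. For fixed $h$, (3.1) is strictly increasing in $t$ and has opposite signs at $t=\pm a$. Let $\gamma(h)$ be its zero. By (3.1), $\gamma$ is $1$-Lipschitz.

A point of the graph $S=\{x+h+\gamma(h)e:\|h\|<a\}$ has best approximations in both $F_1$ and $F_2$, so it is a mirror point. A point of $W\setminus S$ has all its best approximations in one of the balls $B(x\pm we,\epsilon)$, which does not contain the point itself. Thus $S$ is exactly the set of mirror points in $W$.

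In particular, $S$ is contained in the compact set $(F+F)/2$. Projecting along $e$ shows that a ball of $H$ is totally bounded, and so $\dim V<\infty$.

Let $z,z'\in S$ and $\Pi(z)=\{z\pm v\}$. By (2.1),

$$\rho(z')\le\tfrac12\big(\|v+(z'-z)\|+\|v-(z'-z)\|\big)\le\rho(z)+o(\|z'-z\|),$$

uniformly on $S$. Exchanging $z$ and $z'$, we see that $h\mapsto\rho(x+h+\gamma(h)e)$ has derivative zero. Hence $\rho\equiv w$ on $S$.

Finally, write $\Pi(z)=\{z\pm we_z\}$ with $z-we_z\in F_1$. Then $e_z$ is continuous in $z$, and $e_z^*(e)\ge1/2$. The two inequalities $\|we_z\pm(z'-z)\|\ge\rho(z')=w$ give $e_z^*(z'-z)=o(\|z'-z\|)$. Therefore $\gamma$ is differentiable, with the continuous derivative $-e_z^*|_H/e_z^*(e)$. □

The next lemma is the central one. It shows that $F$ misses not only the open ball around a mirror point, but a larger lens.

**Lemma 3.3:** Let $\Pi(y)=\{y\pm we\}$ with $\|e\|=1$. Suppose that $0<\eta\le w$ and $d(y,N_*(F))>2\eta$, and put $y_\pm=y\pm\eta e$. Then every $f\in F$ satisfies

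$$\max\{\|f-y_+\|,\|f-y_-\|\}\ge w+\eta .$$

*Proof:* Let $U$ be an open ball centered at $y$, of radius larger than $2\eta$, that misses $N_*(F)$. Let $M_w$ be the set of mirror points in $U$ with $\rho=w$. By the compactness of $F$, a limit of such points has two best approximations at distance $2w$ from each other. Thus $M_w$ is closed in $U$, and by Lemma 3.2 it is a $C^1$ hypersurface without boundary.

Consequently, there is a locally constant function $\sigma:U\setminus M_w\to\{\pm1\}$ that changes sign across $M_w$ (compare [12]). Indeed, near every point of $U$ there are exactly two such functions. Their germs form a two-sheeted covering of $U$, which is trivial because $U$ is simply connected.

Suppose that $\|f-y_\pm\|<w+\eta$ for both signs. Let $z_\pm$ be the point of $[y_\pm,f]$ at distance $\min\{\eta,\|f-y_\pm\|\}$ from $y_\pm$, so that $\|z_\pm-f\|<w$. The polygonal path

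$$y\to y_+\to z_+\to z_-\to y_-\to y$$

lies in $B(y,2\eta)$. Except at its endpoints, it satisfies $\rho<w$:

- on the first and last edges, $\rho(y\pm te)\le w-t$;
- the points of $[y_\pm,z_\pm)$ are at distance less than $\eta$ from $y_\pm$, where $\rho\le w-\eta$;
- the edge $[z_+,z_-]$ lies in the open ball of radius $w$ around $f$.

So the path avoids $M_w$ except at $y$, and $\sigma(y+te)=\sigma(y-te)$ for small $t>0$. This is impossible, since $e$ is transversal to $M_w$ at $y$. □

### B. The Bernstein Condition

**Lemma 3.4:** In the setting of Theorem 1.4, put $f_1=f^*$. There is $f_2\in F$ with $\mathcal L_{f_2}\ge0$ pointwise such that every $f\in F$ satisfies, for some $i\in\{1,2\}$,

$$P\Gamma(T-f_i,f-f_i)+P\mathcal L_{f_i}\le c\Lambda\,P\mathcal L_f.\tag{3.2}$$

If there are no mirror points, one may take $f_2=f^*$.

*Proof:* Write $\rho=\rho(T)$. If $\rho=0$, then $\Gamma(0,f-f^*)=\mathcal L_f$ and we take $f_2=f^*$. Otherwise let $e=(T-f^*)/\rho$ and $\eta=\min\{\rho,\delta\}/4$, so that $1/(4\Lambda)\le\eta/\rho\le1/4$.

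Suppose first that $f^*\in\Pi(T+\eta e)$. Apply Lemma 2.1 on the segment from $T+\eta e$ to $f^*$, with $\lambda=\eta/(\rho+\eta)\ge1/(5\Lambda)$. After integration this gives (3.2) with $i=1$, and we take $f_2=f^*$.

Otherwise, let $t\in[0,\eta)$ be maximal with $f^*\in\Pi(T+te)$. By Lemma 3.1, $y=T+te$ is a mirror point. Put $w=\rho+t$ and $r=we$. Then $f^*=y-r$, and we take $f_2=y+r$. With $\kappa=t/w\le1/4$,

$$T-f^*=(1-\kappa)r,\qquad T-f_2=-(1+\kappa)r,\qquad0\le\mathcal L_{f_2}\le c\kappa|r|^p.\tag{3.3}$$

Since $d(y,N_*(F))>3\eta$, Lemma 3.3 applies. Fix $f\in F$.

If $\|f-y_+\|\ge w+\eta=\|f^*-y_+\|$, apply Lemma 2.1 on $[y_+,f^*]$ at the point $T$. Here $\lambda=(t+\eta)/(w+\eta)\ge1/(6\Lambda)$, and (3.2) holds with $i=1$.

In the remaining case, $\|f-y_-\|\ge w+\eta=\|f_2-y_-\|$. Lemma 2.1 on $[y_-,f_2]$ at the point $y$ gives

$$\|y-f\|^p-w^p\ge c\Lambda^{-1}P\Gamma(r,f-f_2).$$

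A second application, on $[y,f^*]$ at the point $T$, yields

$$P\mathcal L_f\ge c\Lambda^{-1}P\Gamma(r,f-f_2)+c\kappa\,P\Gamma(r,f-f^*).\tag{3.4}$$

By (3.3), this bounds the first term of (3.2) for $i=2$.

For the second term, note that $f_2-f^*=2r$. At every point, therefore, one of $|f-f_2|$ and $|f-f^*|$ is at least $|r|$. Hence

$$\mathcal L_{f_2}\le c\kappa\big(\Gamma(r,f-f_2)+\Gamma(r,f-f^*)\big),$$

and (3.4) gives $P\mathcal L_{f_2}\le c\Lambda P\mathcal L_f$. □

*Proof of Theorem 1.4:* Given $f$, choose $i$ as in Lemma 3.4 and put $a=T-f_i$ and $u=f-f_i$. Then

$$\mathcal L_f=\mathcal L_{f_i}+\Delta(a,u).\tag{3.5}$$

We have $0\le\mathcal L_{f_i}\le(2b)^p$ and $|a|+|u|\le4b$. By (2.2), $\mathcal L_f^2\le cb^p(\mathcal L_{f_i}+\Gamma(a,u))$, and the first assertion follows from (3.2).

Now let $\dim V=n$. Fix $t>0$ and $i$, and consider those $f$ with $P\mathcal L_f\le t$ that satisfy (3.2) for this $i$. If there are any, then $P\mathcal L_{f_i}\le\tau$ and $P\Gamma(a,u)\le\tau$, where $\tau=c\Lambda t$. The fixed function $\mathcal L_{f_i}$ in (3.5) contributes at most $c\sqrt{b^p\tau/k}$ to the Rademacher average.

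For the other term, we find a function $\omega$ on $\Omega$ such that $\Delta(a(x),\cdot)$ is $\omega(x)$-Lipschitz on an interval containing $0$ and all the values $u(x)$, and

$$P\omega^2u^2\le cb^pn^{\max\{0,p-2\}}\tau.\tag{3.6}$$

If $p\le2$, take $\omega=p(4b)^{p-1}$ and use $\Gamma(a,u)\ge(4b)^{p-2}u^2$.

If $p>2$, then $\|u\|^p\le\tau$ and $Pu^2|a|^{p-2}\le\tau$. Let $(\varphi_j)$ be an Auerbach basis of $V$ and $\Phi=\sum_j|\varphi_j|$. Then $\|\Phi\|\le n$ and $|u|\le m:=\min\{2b,\tau^{1/p}\Phi\}$. Take $\omega=p(|a|+m)^{p-1}$. Hölder's inequality gives $Pu^2m^{p-2}\le n^{p-2}\tau$, and (3.6) follows.

By the contraction principle [5, Th. 4.12], the Rademacher average of the functions $\Delta(a,u)$ is at most twice that of the functions $\omega u$. The latter lie in a space of dimension at most $n$, so their average is at most $\sqrt{n/k}\,\sup\|\omega u\|_{L_2}$.

Summing over $i$, we can apply Lemma 2.2 with $B=cb^p\Lambda$ and $A^2=cb^p\Lambda n^{\max\{1,p-1\}}$. □

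### C. Constructing the Moats

**Lemma 3.5:** Let $O$ be a moat with data $\Sigma,w,(e_z)$. Suppose that $O\cap F=\emptyset$ and that $z\pm we_z\in F$ for all $z\in\Sigma$. Then every $x\in O$ has the form $z+te_z$ with $z\in\Sigma$ and $|t|<w$, and $z$ is determined by $x$ and $F$ alone. Moreover, $O\cap N_*(F)=\emptyset$.

*Proof:* If $z$ is a nearest point of $\Sigma$ to some $v\ne z$, the derivative of the norm at $v-z$ vanishes on the tangent hyperplane of $\Sigma$ at $z$. By strict convexity, the vectors with this property lie on a single line. Taking $v=z+we_z$ shows that the line is $\mathbb Re_z$. This gives the representation of $x$.

Since $F$ misses $O$, we have $\rho(z)=w$ for $z\in\Sigma$. If $f\in\Pi(z)$, then $\|f-z\|=w\le d(f,\Sigma)$, so $z$ is a nearest point of $\Sigma$ to $f$, and $f=z\pm we_z$. Thus $z$ is a mirror point.

If $t\ne0$, it follows that $x$ has the unique best approximation $f=z+\operatorname{sgn}(t)we_z$. The point $z$ is then the last one on the ray from $f$ through $x$ for which $f$ is optimal. If $t=0$, then $x$ has two best approximations and $z=x$. □

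**Theorem 3.6:** $N_*(F)=\emptyset$ if and only if $F$ is moated.

*Proof:* Suppose that $F$ is moated. Moats are open subsets of $K$, so $\partial K\subset F$. Hence, for $x\notin K$, the unique nearest point in $K$ is also the unique nearest point in $F$.

If $O$ is one of the moats, the points $z\pm we_z$ belong to $\partial O\subset K$. They belong to no moat, since the moats are open and disjoint. They are therefore in $F$, and Lemma 3.5 shows that $O$ misses $N_*(F)$. Thus $N_*(F)=\emptyset$.

Conversely, suppose that $N_*(F)=\emptyset$ and $F\ne K$. Let $x\in K\setminus F$, $f\in\Pi(x)$ and $e=(x-f)/\|x-f\|$. If $f\in\Pi(f+te)$ for all $t>0$, then for every $g\in F$

$$0\le\lim_{t\to\infty}\big(\|te-(g-f)\|-t\big)=-e^*(g-f).$$

The inequality $e^*(g-f)\le0$ extends to all $g\in K$, but fails for $g=x$. So the ray has a last point $y$ for which $f$ is optimal. By Lemma 3.1, $y$ is a mirror point, and

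$$\|x-y\|<\rho(y).\tag{3.7}$$

By Lemma 3.2, $V$ is finite dimensional, and the set $M$ of mirror points is a $C^1$ hypersurface on which $\rho$ is locally constant. Let $\Sigma$ be a component of $M$, and let $w$ be the value of $\rho$ on it. As in Lemma 3.3, $M\cap\{\rho=w\}$ is closed, and it is contained in $(F+F)/2$. Hence $\Sigma$ is compact.

For $z\in\Sigma$ write $\Pi(z)=\{z\pm we_z\}$. Every point of $F$ is at distance at least $w$ from $\Sigma$. Therefore $O_\Sigma=\{d(\cdot,\Sigma)<w\}$ is a moat that satisfies the hypotheses of Lemma 3.5. By that lemma, each point of $O_\Sigma$ lies between two points of $F$, so $O_\Sigma\subset K\setminus F$. Each such point also determines $\Sigma$, so different components give disjoint moats. By (3.7), these moats cover $K\setminus F$. □

From here on, constants may depend on everything but $k$.

*Proof of Theorem 1.3:* Under Assumption A, $N(F,\ell)=N_*(F)$. Thus 2) and 3) are equivalent by Theorem 3.6. By Theorem 1.4, 2) implies 4) and the stated upper bound. Applying 4) to $f\in\Pi(T)$ gives 2), and Theorem 1.1 shows that 1) implies 2).

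In finite dimensions, the upper bound shows that 3) implies 1). It remains to prove this implication for convex $F$, where the argument is standard. We may assume that $F\subset V_b$. By Lemma 3.4, the set $\{f:P\mathcal L_f\le t\}$ lies in an $L_2$ ball around $f^*$ whose radius tends to $0$ with $t$, uniformly in $T\in V_b$. Let $Z_t$ and $Z$ be the suprema of $|(P-P_k)\mathcal L_f|$ over this set and over $F$, respectively. Symmetrization, contraction and the asymptotic equicontinuity of Donsker classes [14, Sec. 2.3] give

$$\lim_{t\to0}\limsup_k\sup_{T\in V_b}\sqrt k\,\mathbb EZ_t=0,\qquad\sup_{T\in V_b}\mathbb EZ\le c/\sqrt k .$$

By the Efron–Stein inequality, $\mathbb EZ^2\le c/k$. Since $P\mathcal L_{\hat f}\le Z_t+Z^2/t$, 1) follows.

We turn to the lower bound of order $1/k$. Let $L=\operatorname{span}(F-F)$. Since $\partial K\subset F$, every element of $L$ is a multiple of a difference of two members of $F$. We claim that there are $f^*\in F$, a nonzero functional $\phi$ on $V$ that is maximized over $F$ at $f^*$, a nonzero $v\in L\cap\ker\phi$, and points

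$$f_t=f^*+tv+O(t^2)\in F\qquad(t\to0).$$

If $K$ has empty interior, then $F=K$. Take $f^*$ in its relative interior and $\phi$ vanishing on $L$. Otherwise, fix a Euclidean structure on $V$, take a Euclidean ball in $K$ that touches $\partial K$ at a point $f^*$, and let $\phi$ support $K$ there. For $v\in\ker\phi$, the point $f^*+tv$ is not interior to $K$ and is within $O(t^2)$ of the ball. It is therefore within $O(t^2)$ of $\partial K\subset F$. This proves the claim.

Let $r$ be the unit vector at which $\phi$ attains its norm, so that $\phi(u)$ is a positive multiple of $P\psi(r)u$. Put $T=f^*+r$. Since $P\psi(r)(f-f^*)\le0$ on $F$, convexity of the loss shows that $f^*\in\Pi(f^*+2r)$. Lemma 2.1 then gives

$$P\mathcal L_f\ge cP|r|^{p-2}(f-f^*)^2\ge c_1\|f-f^*\|^2,\tag{3.8}$$

because the quadratic form in the middle is positive definite on $L$ by Assumption A.

The function $\psi(r)v$ has mean zero and, again by Assumption A, variance $\sigma^2>0$. For large $k$, the central limit theorem gives $P_k\psi(r)v\ge\sigma/(2\sqrt k)$ with probability at least $1/4$. Since $p\ge2$,

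$$P_k\mathcal L_{f_t}=-ptP_k\psi(r)v+O(t^2).$$

Taking $t$ to be a small multiple of $1/\sqrt k$, we obtain $P_k\mathcal L_{\hat f}\le-c_2/k$ on that event.

On the other hand, by convexity and Chebyshev's inequality, with probability at least $7/8$ every $f\in F$ satisfies

$$P_k\mathcal L_f\ge-p(P_k-P)\big(\psi(r)(f-f^*)\big)\ge-c_3\|f-f^*\|/\sqrt k .$$

Thus $\|\hat f-f^*\|\ge c/\sqrt k$ with probability at least $1/8$, and (3.8) completes the proof. □

*Proof of Corollary 1.5:* If 1) holds, then $V$ is finite dimensional, and the moats are the components of $K\setminus F$. These sets do not depend on the norm. It therefore suffices to show that a moat $O$ determines the norm up to a factor.

By the Jordan–Brouwer theorem, $\Sigma$ has an inside and an outside. Choose $e_z$ pointing outward, which makes it continuous in $z$. The sets $S_\pm=\{z\pm we_z:z\in\Sigma\}$ are connected and lie on opposite sides of $\Sigma$, so they are the two components of $\partial O$.

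A segment from $S_-$ to $S_+$ meets $\Sigma$, and hence has length at least $2w$. Also, for every unit vector $e$, we have $e_z=e$ at a point $z$ where $e^*$ is maximal on $\Sigma$. Thus $S_+-S_-$ misses the open ball of radius $2w$ and contains its boundary. That ball is therefore the component of $0$ in the complement of $S_+-S_-$, which proves the first assertion.

Suppose now that 1) holds, with the same $p$, for every $\mu'$ equivalent to $\mu$. Let $u,v\in V$ be linearly independent unit vectors. Then $\int(|u|^p-|v|^p)\,d\mu'=0$ for every such $\mu'$, so $(u-v)(u+v)=0$. Since $K$ has an interior and $\partial K\subset F$, the function $u-v$ is a multiple of a difference of two members of $F$. This contradicts Assumption A. □

### D. Constructing Intermediate Rates

*Proof of Theorem 1.6:* Let $\beta=2\alpha/(2\alpha-1)>2$. Take an even, convex $C^1$ function $g$ with $|g'|\le1/4$ and $g(u)=c_0|u|^\beta$ on $[-2,2]$. For $f\in\mathbb R^2$ write

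$$s=(f_1^2,f_2^2),\qquad u=\frac{s_1-s_2}2,\qquad G(s)=1+g(u)-\frac{s_1+s_2}2,$$

and define

$$F=\{f\in[-2,2]^2:G(s)\le0\}.$$

The function $G$ is convex, and both coordinates of $-\nabla G$ lie in $[3/8,5/8]$. Moreover, $G(s)\ge0$ implies $s_1+s_2\le8/3$. Thus $F$ is a square with a hole $O$ in its interior.

We claim that every $T\in V_b$ has a best approximation $f^*$ for which

$$\|\mathcal L_f\|_\infty\le c\,(P\mathcal L_f)^{1/\beta}\qquad(f\in F),\tag{3.9}$$

with $c$ independent of $T$. If $T\notin O$, its projection $f^*$ onto the square belongs to $F$. Then $P\mathcal L_f\ge\|f-f^*\|^2$, which gives (3.9).

If $T\in O$, we may assume by symmetry that $T_1,T_2\ge0$. Let $s^*$ minimize the convex function $\sum_i(s_i-2T_i\sqrt{s_i})$ on $\{s\ge0:G(s)\le0\}$. Put $f_i^*=\sqrt{s_i^*}$ and $q=-\nabla G(s^*)$. If $T_i>0$, then $s_i^*>0$, so the Karush–Kuhn–Tucker conditions apply. They provide $\nu\ge0$ such that $\theta_i=\nu q_i$ satisfies

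$$\theta_i\le1,\qquad T_i=(1-\theta_i)f_i^* .$$

As $T\in O$, we have $\nu>0$. Hence $G(s^*)=0$ and $f^*\in F$. Expanding the squares,

$$\mathcal L_f(i)=\nu q_i(s_i-s_i^*)+(1-\theta_i)(f_i-f_i^*)^2.\tag{3.10}$$

For $f\in F$ put $S=\langle q,s-s^*\rangle$. Then

$$S=-G(s)+g(u)-g(u^*)-g'(u^*)(u-u^*)\ge c|u-u^*|^\beta .$$

The vectors $q$ and $(1,-1)$ are uniformly independent and $S$ is bounded, so $|s-s^*|\le cS^{1/\beta}$. Summing (3.10) gives

$$2P\mathcal L_f=\nu S+\sum_i(1-\theta_i)(f_i-f_i^*)^2,$$

in which every term is nonnegative. Thus $f^*\in\Pi(T)$, and since $\nu\le8/3$, (3.9) follows from (3.10). In particular, $N(F,\ell)=\emptyset$.

Let $1/2+\xi$ and $1/2-\xi$ be the empirical weights of the two points. By (3.9),

$$P\mathcal L_{\hat f}\le(P-P_k)\mathcal L_{\hat f}\le c|\xi|\,(P\mathcal L_{\hat f})^{1/\beta}.$$

Since $\beta/(\beta-1)=2\alpha$ and $\mathbb E\xi^2=1/(4k)$, we obtain $\mathcal E_k(V_b)\le ck^{-\alpha}$.

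For the reverse inequality take $T=0$. The minimal risk is $1$, and the empirical risk is

$$\frac{s_1+s_2}2+2\xi u\ge1+g(u)+2\xi u .$$

For every $|u|\le1$, equality is attained in $F$. Hence, when $2|\xi|\le g'(1)$, the empirical minimizer satisfies $g'(u)=-2\xi$, and its excess risk is $g(u)=c|\xi|^{2\alpha}$. By the central limit theorem, $\mathcal E_k(0)\ge ck^{-\alpha}$ for all large $k$. □
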